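# The Price of Never Rejecting: Minimax Rates for Multiple-try Importance Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-try importance tempering accepts every move of a multiple-try Metropolis algorithm and reweights the output. We determine how accurate any use of this output can be. We consider stationary runs, bounded test functions, and targets on regular graphs for which Metropolis–Hastings has acceptance probability at least $\delta$ at every state and spectral gap at least $\lambda$, where $0<\delta<1$ and $0<\lambda\le\delta/10$. Candidates are uniform neighbors, drawn with or without replacement. Fix the number of tries and a nondecreasing balancing function with $h(0)=0$, such as the square root. Over all estimators that see the graph and every density evaluation, the minimax error after $T$ iterations is $\exp(-\Theta(\sqrt{\log T}))$, whereas Metropolis–Hastings has error $O(T^{-1/2})$. For bounded $h$ and sampling without replacement, we find the exact constant in the exponent. When the number of tries is tuned to a budget of $n$ evaluations, the minimax mean squared error has order $(\log n)/n$. The logarithm disappears exactly when $h(0)>0$.

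## 1 Introduction

### 1.1 Rejection-free Multiple-try Sampling

Suppose that we can evaluate an un-normalized density $u$ and wish to compute $\pi(f)$, where $\pi\propto u$. Multiple-try Metropolis (MTM; Liu et al., 2000) draws $m$ candidates around the current state, selects one, and then accepts or rejects it. Li, Smith and Zhou (2023) observed that the last step can be dropped.

Their multiple-try importance tempering (MT-IT) sampler is a Markov chain $(x_t,\mathcal S_t)$, where $\mathcal S_t$ holds $m$ candidates. Take a symmetric proposal $q$ and a balancing function $h$, that is, a positive function with $h(r)=rh(1/r)$. Put
$$
\alpha(x,y)=h\big(u(y)/u(x)\big),\qquad Z(x,\mathcal S)=\sum_{y\in\mathcal S}\alpha(x,y).
$$
From $(x,\mathcal S)$, the chain moves to $x'\in\mathcal S$ with probability $\alpha(x,x')/Z(x,\mathcal S)$. The new candidate set consists of $x$ and $m-1$ *fresh* candidates proposed from $x'$. The estimator is
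$$
\hat f_T=\frac{\sum_{t=1}^T f(x_t)\,w(x_t,\mathcal S_t)}{\sum_{t=1}^T w(x_t,\mathcal S_t)},\qquad w(x,\mathcal S)=\frac{|\mathcal S|}{Z(x,\mathcal S)}. \tag{1}
$$

The weights need no additional evaluations of $u$, and Li et al. argue that little is lost by using them in place of rejections. They leave open the complexity analysis of MT-IT (their Section 6) and the choice of $m$ (their Remark 2).

Formula (1) is only one way to use a run, and a defect of (1) might be cured by better weights. We therefore ask what the *best possible* estimator can achieve.

### 1.2 Paper Overview

Section 2 defines the minimax error over a class of targets on regular graphs that are uniformly easy for Metropolis–Hastings (M–H). We first show that MT-IT has a uniform spectral gap on this class. Nevertheless, for fixed $m$ and nondecreasing $h$ with $h(0)=0$, its minimax error is $\exp(-\Theta(\sqrt{\log T}))$. This decays more slowly than every power of $T$.

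The obstacle is missing information. At a state $x$, M–H keeps proposing until it succeeds, and so it measures how hard $x$ is to leave. MT-IT always has its previous state as an exit. It inspects $m-1$ neighbors and leaves, and it may learn more only by coming back. In Section 3 we construct targets on which returns are rare, and prove the lower bound. In Section 4 we give new importance weights that extract enough information from the returns to match it.

Section 5 shows that, when $h(0)=0$, of order $\log T$ tries are necessary and sufficient to recover the rate $T^{-1/2}$ on this class. It also exhibits the slow rate for (1) on a single log-concave target on $\mathbb R$. Section 6 discusses earlier work and limitations. The proofs are in the Appendices.

### 1.3 User's Guide

The results suggest two safeguards when M–H has a spectral gap and its acceptance probabilities are bounded below by $\delta$. The first is to use at least $8\delta^{-1}\log T$ tries. The second is to replace $h(r)$ by $(1-\eta)h(r)+\eta(1+r)/2$ for a small $\eta>0$, which gives mean squared error $O(1/(\eta T))$ for every $m$. In both cases (1) can be used unchanged.

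Our lower bound contains a factor that is exponentially small in $m$. It does not conflict with the good performance that Li et al. report with $m$ between 40 and 100.

## 2 The Minimax Rate

### 2.1 Setting

A *problem* consists of a finite simple $N$-regular graph on a set $\mathcal X$, with $N\ge2$, a function $u:\mathcal X\to(0,\infty)$, and a function $f:\mathcal X\to[0,1]$. The proposal $q(x,\cdot)$ is uniform on the neighborhood $\mathcal N_x$. We treat two schemes.

- In **RN-IIT**, the random neighborhood sampler of Li et al. (their Algorithm 3), the fresh candidates are drawn without replacement from the neighbors other than the previous state. If $N<m$, all neighbors are used.
- In **i.i.d. MT-IT**, the fresh candidates are independent draws from $q$, and $\mathcal S$ is a multiset.

Throughout, $m\ge2$ and $h$ is nondecreasing with $h(1)=1$. We write $h(0)=\lim_{r\downarrow0}h(r)$. Let $a(x,y)=\min\{1,u(y)/u(x)\}$, and let $a(x)=\sum_y q(x,y)a(x,y)$ be the M–H acceptance probability at $x$. Monotonicity and balance give
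$$
a(x,y)\le\alpha(x,y)\le\max\{1,u(y)/u(x)\}. \tag{2}
$$

For a reversible kernel, $\mathrm{Gap}$ denotes one minus the top of its spectrum on centered functions. Fix $0<\delta<1$ and $0<\lambda\le\delta/10$.

**Assumption 1.** We have $a(x)\ge\delta$ for all $x$, and the M–H kernel satisfies $\mathrm{Gap}(\mathsf P_{\rm mh})\ge\lambda$.

The *record* of a run lists, for $0\le t\le T$, the pair $(x_t,\mathcal S_t)$ and the values of $u$ on $\{x_t\}\cup\mathcal S_t$. An *estimator* is any function, possibly randomized, of the graph, $f$ and the record. It may depend on $\delta,\lambda,h,m$ and $T$. For a chain started in stationarity, define
$$
R_T(m,h)=\inf_{\hat f}\ \sup\ \big\{\mathbb E(\hat f-\pi(f))^2\big\}^{1/2},
$$
where the supremum is over all problems satisfying Assumption 1. Put
$$
L=\log\frac{1+\sqrt\delta}{1-\sqrt\delta},\qquad \gamma=\frac{\delta\lambda}{24}.
$$
The letters $c,C$ denote positive constants that depend only on $\delta,\lambda,h$, and also on $m$ in statements where $m$ is fixed. Statements apply to both schemes unless one is named.

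### 2.2 Theoretical Results

The MT-IT kernel $\mathsf P_{\rm mt}$ inherits the spectral gap of M–H.

**Lemma 1.** *Under Assumption 1, $\mathsf P_{\rm mt}$ is reversible and $\mathrm{Gap}(\mathsf P_{\rm mt})\ge\gamma$. For i.i.d. MT-IT, the same holds for any symmetric proposal density on a general state space.*

*Proof.* See Appendix B. ∎

Our main result shows that this does not yield accurate estimates.

**Theorem 1.** *Fix $m\ge2$ and $h$ with $h(0)=0$.*

*(i) For all large $T$,*
$$
\exp\big(-C\sqrt{\log T}\big)\le R_T(m,h)\le\exp\big(-c\sqrt{\log T}\big).
$$

*(ii) For RN-IIT with bounded $h$, as $T\to\infty$,*
$$
R_T(m,h)=\exp\Big\{-(2+o(1))\sqrt{L(m-1)\log T}\Big\}.
$$

*Proof.* Combine Propositions 1 and 2 below. ∎

Part (i) covers $h(r)=\sqrt r$. Part (ii) covers $\min\{1,r\}$ and Barker's function $2r/(1+r)$. Both apply even if M–H accepts 99% of its proposals at every state.

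**Remark 1.** On the same class, the M–H average has mean squared error at most $1/(\lambda T)$. For bounded $h$, MTM with the same $h$ and $m$ also has mean squared error $O(1/T)$. Indeed, if $Z,Z'$ are its forward and backward weight sums, it moves from $x$ to $y$ with probability
$$
|\mathcal S|\,q(x,y)\,\alpha(x,y)\,\mathbb E\big[1/\max\{Z,Z'\}\big]\ge\mathsf P_{\rm mh}(x,y)/\sup h .
$$
Its gap is therefore at least $\lambda/\sup h$. So the loss in part (ii) is caused by dropping the rejection step.

## 3 A Lower Bound for All Estimators

### 3.1 Construction

Fix an even integer $\ell\ge\max\{4,1/(1-\delta)\}$. Let $d\ge16$ be even, and put $N=\ell d+1$. Let $H$ be a $d$-regular graph on $M$ vertices whose nontrivial adjacency eigenvalues are at most $d/2$ in absolute value. Here $M$ is a large multiple of $N$.

Take vertices $(v,i)$ with $v\in H$ and $0\le i\le\ell$. Call $(v,0)$ a *gate* and the others *core* vertices. Then:

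1. Join $(v,i)$ and $(v',j)$ whenever $v,v'$ are adjacent in $H$ and $i\ne j$.
2. Join $(v,2i-1)$ and $(v,2i)$ for $1\le i\le\ell/2$.
3. Partition the gates into blocks of size $N$. For each block add a vertex, called a *hub*, joined to all gates of that block.

The resulting graph is $N$-regular.

Let $0<\eta<\varepsilon\le1$ and $u_{\rm o}\in\{\varepsilon,1\}$. Call $u$ *admissible* if:

- $u=1$ on the core;
- each gate is either *open*, with $u=u_{\rm o}$, or *closed*, with $u=\eta$;
- each hub has $u\in\{\varepsilon/2,\varepsilon\}$ and at least $\delta N$ open gates.

**Lemma 2.** *For any partition of the gates, every admissible $u$ satisfies Assumption 1.*

*Proof.* See Appendix B. ∎

We take $f$ to be the indicator of the hubs. If a fraction $z$ of a hub's gates is open, the hub is discovered at a rate essentially proportional to $z$. An estimator has to undo this size bias after seeing only a few of the gates. The next lemma lets us hide a dependence between $z$ and the density of the hub.

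**Lemma 3.** *Let $D\ge1$ and $N\ge4D^2/(1-\delta)$ be integers. There is a signed measure $\omega$ on $\mathcal J=\{j/N:\delta N\le j\le N\}$ such that*
$$
\sum_z|\omega(z)|=1,\qquad\sum_z\omega(z)z^i=0\quad(1\le i\le D),\qquad\Delta:=\sum_z\omega(z)\ge\tfrac12e^{-LD}.
$$

*Proof.* See Appendix B. ∎

### 3.2 Theoretical Results

The following bound is uniform in $m$.

**Proposition 1.** *Suppose $h(0)=0$. Let $\theta=1$ if $h$ is bounded and $\theta=1/2$ otherwise. Let $\iota=0$ for RN-IIT and $\iota=1$ for i.i.d. MT-IT. For all $m\ge2$ and $T\ge3$,*
$$
R_T(m,h)\ge\frac{c}{m^4\log T}\exp\bigg\{-Lm-2\sqrt{L\Big(\frac{m-1}{\theta}+\iota\Big)\log T}\bigg\}.
$$

*Proof.* See Appendix B. ∎

**Remark 2.** For RN-IIT the exponent arises as follows. The chain returns to a hub with probability at most of order $\varepsilon^\theta$. If $\varepsilon^{\theta k}\approx1/T$, it is unlikely to visit any hub more than $k$ times, so it sees at most $D=1+(m-1)k$ gates of each. By Lemma 3, this leaves a mass of about $\varepsilon e^{-LD}$ undetermined. The best choice of $k$ minimizes $(\log T)/(\theta k)+L(m-1)k$.

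## 4 Importance Estimation from Backtracking

### 4.1 Algorithm

If the chain has just moved from $y$ to $x$, then
$$
\frac{a(x,y)}{\alpha(x,y)}\cdot\frac1{a(x)}
$$
is a valid bounded importance weight for $x$. Only $a(x)$ is unknown. We replace $1/a(x)$ by a polynomial in $a(x)$, and we estimate that polynomial on the occasions when the chain happens to oscillate between $x$ and $y$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and define
$$
p_D(z)=\frac1z\bigg\{1-\frac{\mathsf T_D\big((1+\delta-2z)/(1-\delta)\big)}{\cosh(LD)}\bigg\}=\sum_{j=0}^{D-1}c_{D,j}z^j .
$$
This is a polynomial because $\cosh L=(1+\delta)/(1-\delta)$. The bound $|\mathsf T_D|\le1$ on $[-1,1]$ and the three-term recurrence give
$$
\max_{\delta\le z\le1}\Big|p_D(z)-\frac1z\Big|\le\frac2\delta e^{-LD},\qquad\sum_j|c_{D,j}|\le\Gamma^D,\qquad\Gamma=\frac9{1-\delta}. \tag{3}
$$

**Algorithm 1** (Backtracking importance weight).

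*Input:* the record, a time $t$, an integer $K\ge1$, a cap $B\ge1$, and $\zeta\in(0,1)$.

1. Set $x=x_t$, $y=x_{t-1}$ and $b=|\log(u(y)/u(x))|$. Set
$$k=\min\{K,\ 1+\lfloor(1-\zeta)(\log T)/b\rfloor\},\qquad D=1+(m-1)k,$$
with $k=K$ if $b=0$.
2. Return $W_t=0$ unless $x_t,\dots,x_{t+2k-2}$ is the alternating sequence $x,y,x,\dots,x$ and every fresh candidate at these times has $\alpha\le B$.
3. Set $\Lambda=\prod_{s=t}^{t+2k-3}Z(x_s,\mathcal S_s)/\alpha(x_s,x_{s+1})$.
4. From each of the $k$ candidate sets at $x$, extract $m-1$ independent draws from $q(x,\cdot)$. Call them $\xi_1,\dots,\xi_{D-1}$.
5. Return
$$W_t=\Lambda\,\frac{a(x,y)}{\alpha(x,y)}\sum_{j=0}^{D-1}c_{D,j}\prod_{i=1}^ja(x,\xi_i).$$

For i.i.d. MT-IT, Step 4 takes the fresh candidates. For RN-IIT, put the fresh candidates in random order and start a list containing $y$. When the list has $j$ elements, the next draw is a uniform element of the list with probability $j/N$. Otherwise it is the next fresh candidate, which joins the list. Each draw is then uniform on $\mathcal N_x$ given the earlier ones.

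Let $\tilde f_T$ be $\sum_tf(x_t)W_t/\sum_tW_t$, with sums over $1\le t\le T-2K$, clipped to $[0,1]$. Set it to zero if the denominator vanishes. The weights may be negative, and they use no new evaluations of $u$.

### 4.2 Theoretical Results

**Proposition 2.** *Fix $m$ and $h$. The following hold uniformly over problems satisfying Assumption 1, as $T\to\infty$.*

*(i) Take $\zeta=1/2$, $K=\lceil c_1\sqrt{\log T}\rceil$ and $B=T^{1/(8K)}$, with $c_1=c_1(\delta,m)>0$ small enough. Then $\tilde f_T$ has root mean squared error at most $\exp(-c\sqrt{\log T})$.*

*(ii) If $h$ is bounded, take $\zeta=(\log T)^{-1/4}$, $K=\lceil(\log T)^{2/3}\rceil$ and $B=\sup h$. Then $\tilde f_T$ has root mean squared error at most $\exp\{-(2-o(1))\sqrt{L(m-1)\log T}\}$.*

*Proof.* See Appendix B. ∎

## 5 Choosing the Number of Tries

### 5.1 Theoretical Results

We now allow $m$ to depend on $T$.

**Theorem 2.**

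*(i) For every $h$, $m\ge2$ and $T\ge1$, we have $R_T(m,h)\ge cT^{-1/2}$.*

*(ii) If $h(0)=0$, then $R_T(m,h)\ge T^{-1/4}$ for all large $T$ and all $2\le m\le(\log T)/(200L)$.*

*(iii) Under Assumption 1, estimator (1) has mean squared error at most $C/T$ whenever $m\ge8\delta^{-1}\log T$. If $h(0)>0$, its mean squared error is at most $24/(\gamma h(0)T)$ for every $m\ge2$.*

*Proof.* See Appendix B. ∎

Charging $m$ evaluations per iteration gives the cost of the best tuning.

**Corollary 1.** *As $n\to\infty$,*
$$
\min_{2\le m\le n}R_{\lfloor n/m\rfloor}(m,h)^2\asymp
\begin{cases}(\log n)/n,&h(0)=0,\\ 1/n,&h(0)>0.\end{cases}
$$
*Estimator (1) attains these orders with $m=\lceil8\delta^{-1}\log n\rceil$ and $m=2$, respectively.*

*Proof.* See Appendix B. ∎

### 5.2 An Example on the Real Line

The targets of Section 3 depend on $T$. For estimator (1), the same kind of rate already occurs on a fixed, smooth, log-concave target.

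**Proposition 3.** *Let $u(x)=e^{-x^4}$ on $\mathbb R$, $q(x,\cdot)=N(x,\sigma^2)$, $h(r)=\sqrt r$ and $f=\mathbb 1_{[-1,1]}$. For stationary i.i.d. MT-IT with any fixed $m\ge2$ and $\sigma>0$,*
$$
\frac{\log|\hat f_T-\pi(f)|}{\sqrt{\log T}}\longrightarrow-\frac{m}{\sqrt2\,\sigma^2}\quad\text{in probability}.
$$
*Stationary M–H with the same proposal has mean squared error $O(1/T)$.*

*Proof.* See Appendix B. ∎

## 6 Discussion

The closest earlier work is Li et al. (2023). Their complexity theory assumes that the law of a weight depends only on the current state, which excludes MT-IT. In their Appendix E they note that exact zeros can bias the pseudo-marginal version of the weights. Here all densities are positive, so (1) is consistent on each problem, and the lower bound applies to every estimator.

With exactly computed weights, importance tempering and its continuous-time version were analyzed by Zanella and Roberts (2019), Zhou and Smith (2022), and Livingstone et al. (2025). The last paper compares spectral gaps with those of M–H and contains inequality (2). The boundedness of the weights for $h(r)=1+r$ is already used by Zanella and Roberts, and the repair in Section 1.3 is a defensive mixture in the sense of Hesterberg (1995). Theorems 1 and 2 show that, for fixed $m$, the condition $h(0)>0$ is also necessary for a polynomial minimax rate.

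Pozza and Zanella (2024) and Caprio et al. (2025) bound the gain in spectral gap from multiple proposals for $\pi$-reversible chains. They conclude that one try is best in serial computation. Bornn et al. (2017) and Sherlock et al. (2017) reach similar conclusions for pseudo-marginal methods. MT-IT with $h(0)=0$ behaves differently: its gap is bounded below for every $m$, yet the minimax choice of $m$ grows with the budget.

The pairing of Chebyshev approximation with moment-matched priors is borrowed from Wu and Yang (2019), who use it to estimate support sizes, following Lepski et al. (1999). Lemma 3 is a grid version of their extremal problem. The factor $\Lambda$ is an inverse-probability weight (Horvitz and Thompson, 1952). Douc and Robert (2011) estimate $1/a(x)$ without bias from a random number of additional proposals. Expanders with few short cycles appear in the random-walk lower bounds of Ben-Hamou et al. (2018). The new ingredient is the trade-off between the mass of a state and the number of times a rejection-free chain can inspect it.

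Our results have several limitations. The constant in the exponent is not determined for unbounded $h$ or for i.i.d. candidates. The minimax bounds concern the worst case and stationary starts, so they say nothing against the faster burn-in that Li et al. observe. They also do not cover other correlated candidate schemes, or samplers that spend additional evaluations adaptively, such as the MH-IIT algorithm of Li et al.

# Appendices

## A Preliminaries

Let $A=\sum_{x,y}\pi(x)q(x,y)\alpha(x,y)$. By (2) and Assumption 1, $\delta\le A\le2$. The probability measure
$$
\mu(x,y)=\pi(x)q(x,y)\alpha(x,y)/A
$$
is symmetric. Let $\nu$ be the law of $(x,\mathcal S)$ when $x\sim\pi$ and all candidates are drawn afresh, with or without replacement according to the scheme. The stationary law of MT-IT is $\pi_{\rm mt}=\nu/(Aw)$.

Suppose $(x,\mathcal S)\sim\pi_{\rm mt}$ and $y$ is selected from $\mathcal S$ with probability $\alpha(x,y)/Z(x,\mathcal S)$. The factor $Z$ cancels, so $(x,y)\sim\mu$. Given $(x,y)$, the set $\mathcal S$ consists of $y$ and fresh candidates. In both schemes, the expected number of copies of a given neighbor among the fresh candidates is at most $m/N$.

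We use four published results.

- **(F1)** (Markov and Chebyshev; see Rivlin, 1990.) Let $P$ be a polynomial of degree at most $D$, and let $\|P\|=\max_{[\delta,1]}|P|$. Then $\|P'\|\le2D^2\|P\|/(1-\delta)$ and $|P(0)|\le\cosh(LD)\|P\|$.
- **(F2)** (Friedman, 2008.) For fixed even $d\ge4$, there are simple $d$-regular graphs on $M$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}+o(1)$ as $M\to\infty$. For $d\ge16$ this is eventually below $d/2$.
- **(F3)** (Hoeffding, 1963.) Consider $m$ draws, with or without replacement, from a population in $[0,1]$ with mean $z$. Their average is below $z/2$ with probability at most $e^{-mz/8}$.
- **(F4)** (Mengersen and Tweedie, 1996; Roberts and Rosenthal, 1997.) Random-walk Metropolis with Gaussian increments, for a positive, continuous, symmetric, log-concave density on $\mathbb R$, is geometrically ergodic and has a positive spectral gap.

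**Lemma A.1.** *Consider a stationary reversible chain with gap at least $\gamma\in(0,1]$. Let $V_t$ be a fixed function of its states at times $t,\dots,t+r$ and of independent randomness attached to $t$. Then*
$$
\mathrm{Var}\Big(\frac1T\sum_{t=1}^TV_t\Big)\le\frac{(1+2r+2/\gamma)\,\mathrm{Var}(V_1)}{T}.
$$

*Proof.* Covariances at lags up to $r$ are at most $\mathrm{Var}(V_1)$. At lag $r+j$, $j\ge1$, the Markov property gives the covariance $\langle\phi,\mathsf P^j\psi\rangle$. Here $\phi,\psi$ are centered conditional expectations of $V_1$, with squared norms at most $\mathrm{Var}(V_1)$. For nonincreasing $c_j\in[0,1]$ and $s\in[-1,1-\gamma]$, we have $|\sum_jc_js^j|\le1/\gamma$ for any finite sum. Apply the spectral theorem with $c_j=(1-(r+j)/T)_+$. ∎

**Lemma A.2.** *For real weights $W_t$, let $\bar W$ and $\bar G$ be the averages of $W_t$ and $W_t(f(x_t)-\pi(f))$. The error $e$ of the self-normalized estimator, clipped to $[0,1]$, satisfies*
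$$
|e|\le\min\{1,\ |A\bar G|+|A\bar W-1|\}.
$$

*Proof.* We have $|e|\le1$ and $|e\bar W|\le|\bar G|$. Now write $e=eA\bar W+e(1-A\bar W)$. ∎

## B Proofs for the Main Text

### Proof of Lemma 1

Here $m$ stands for $|\mathcal S|\ge2$. On a general space, read sums over states as integrals.

With $(x,\mathcal S,y)$ as in Appendix A, define $U:L^2(\mu)\to L^2(\pi_{\rm mt})$ by $Ug=\mathbb E[g(x,y)\mid x,\mathcal S]$. Let $Jg(x,y)=g(y,x)$. Then $\mathsf P_{\rm mt}=UJU^*$, which is self-adjoint. We have $J\le\Pi$, where $\Pi=(I+J)/2$ projects onto symmetric functions. On centered functions, the top of the spectrum of $\mathsf P_{\rm mt}$ is therefore at most $\|U\Pi\|^2$. So it suffices to prove, for symmetric $g$, that
$$
\mathcal D(g):=\mathbb E\,\mathrm{Var}\big(g(x,y)\mid x,\mathcal S\big)\ge\gamma\,\mathrm{Var}_\mu(g).
$$

Put $\beta=\min\{\alpha,1\}\ge a$. Let $\bar g(x)$ be the average of $g(x,\cdot)$ with weights $q(x,\cdot)\beta(x,\cdot)$, and let
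$$
V=\sum_{x,y}\pi(x)q(x,y)\beta(x,y)\big(g(x,y)-\bar g(x)\big)^2 .
$$
Write $\alpha_i,\beta_i,g_i$ for the values at the $i$-th candidate. Since $\beta_i\le\alpha_i$ and $\sum_i\beta_i\le m$,
$$
A\mathcal D(g)=\mathbb E_\nu\Big[\frac1m\min_s\sum_i\alpha_i(g_i-s)^2\Big]\ge\frac1{2m^2}\,\mathbb E_\nu\sum_{i\ne j}\beta_i\beta_j(g_i-g_j)^2 .
$$
A summand vanishes when its two candidates coincide. Its mean under sampling without replacement is thus at least its mean under independent sampling. As $\sum_yq(x,y)\beta(x,y)\ge\delta$, we get
$$
A\mathcal D(g)\ge\frac{m-1}m\,\delta V\ge\frac{\delta V}2 .
$$

Next, $(\bar g(x)-\bar g(y))^2\le2(g(x,y)-\bar g(x))^2+2(g(y,x)-\bar g(y))^2$. So the M–H Dirichlet form of $\bar g$ is at most $2V$, and $\mathrm{Var}_\pi(\bar g)\le2V/\lambda$.

Finally, $\alpha=\beta$ on pairs with $u(y)\le u(x)$. By symmetry,
$$
A\,\mathrm{Var}_\mu(g)\le2\sum_{x,y}\pi(x)q(x,y)\beta(x,y)\big(g(x,y)-\pi(\bar g)\big)^2\le4V+4\mathrm{Var}_\pi(\bar g)\le\frac{12V}\lambda .
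$$
Dividing the two bounds gives the claim. ∎

### Proof of Lemma 2

For a core vertex or a gate, a fraction at least $1-1/\ell\ge\delta$ of the neighbors lie in the core, and moves to the core are always accepted. For a hub, moves to open gates are always accepted. Hence $a(x)\ge\delta$.

Let $\phi$ have mean zero on the core, and put
$$
\mathcal E=\sum_{\text{edges }\{x,y\}}\min\{u(x),u(y)\}(\phi(x)-\phi(y))^2 .
$$
Let $Q_{\rm c},Q_{\rm g},Q_{\rm h}$ be the sums of $u\phi^2$ over the core, the gates and the hubs.

The core contains the tensor product of $H$ with the complete graph on $\ell$ vertices. This product has degree $(\ell-1)d\ge2N/3$, and the second eigenvalue of its random walk is at most $1/2$. Thus $Q_{\rm c}\le3\mathcal E/N$.

Now use $\phi(x)^2\le2(\phi(x)-\phi(y))^2+2\phi(y)^2$. For a gate $x$, average this over its $\ell d$ core neighbors. Each core vertex has $d$ gate neighbors, so
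$$
Q_{\rm g}\le\frac{2\mathcal E}{\ell d}+\frac{2Q_{\rm c}}\ell\le\frac{4\mathcal E}N .
$$
For a hub $x$, average over its open gates, whose density is at least $u(x)$. This gives
$$
Q_{\rm h}\le\frac{2\mathcal E+2Q_{\rm g}}{\delta N}\le\frac{3\mathcal E}{\delta N}.
$$
Hence $\sum_xu(x)\phi(x)^2\le10\mathcal E/(\delta N)$. The M–H Dirichlet form is $\mathcal E/(N\sum_xu(x))$, so the gap is at least $\delta/10\ge\lambda$. ∎

### Proof of Lemma 3

Let $P$ have degree at most $D$ with $P(0)=1$. Every point of $[\delta,1]$ is within $1/N$ of $\mathcal J$. By (F1), $\|P\|\le\max_{\mathcal J}|P|+\|P\|/2$ and $\|P\|\ge e^{-LD}$. So in $\ell^\infty(\mathcal J)$, the constant function $1$ has distance at least $e^{-LD}/2$ from the span of $z,\dots,z^D$. By duality, there is $\omega\in\ell^1(\mathcal J)$ of norm one that annihilates this span and whose value at $1$ equals the distance. ∎

### Proof of Proposition 1

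*Step 1: parameters.* Put
$$
k=\bigg\lceil\sqrt{\frac{\{1/\theta+\iota/(m-1)\}\log T}{L(m-1)}}\bigg\rceil,\qquad D=1+(m-1)k,\qquad\tau=\tfrac12(4T)^{-1/k}.
$$
Take $d=4D^2\lceil\tau^{-\iota/(m-1)}\rceil$. Then $N\ge m$, Lemma 3 applies, and $\iota N^{1-m}\le\tau$.

Let $C_h=\sup h$ if $h$ is bounded and $C_h=1$ otherwise. Set $\varepsilon=(\gamma\tau/(3mC_h))^{1/\theta}$. The ratio
$$
\kappa=h(\varepsilon/u_{\rm o})/h(1/u_{\rm o})
$$
equals $h(\varepsilon)$ for $u_{\rm o}=1$ and $\varepsilon/h(\varepsilon)$ for $u_{\rm o}=\varepsilon$. Choose $u_{\rm o}$ to give the smaller value. Then $\kappa\le\sqrt\varepsilon$, and $\kappa\le h(\varepsilon)\le\varepsilon\sup h$. So $\kappa\le C_h\varepsilon^\theta$, and
$$
\rho:=3m\kappa/\gamma+\iota N^{1-m}\le(4T)^{-1/k}. \tag{4}
$$
Since $h(0)=0$, we can choose $\eta$ so small that
$$
Tm\,h(2\eta/\varepsilon)/h(\varepsilon/2)\le1/12. \tag{5}
$$
These parameters stay fixed as $M\to\infty$. The graph $H$ exists by (F2).

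*Step 2: the partition and the start.* Call a cycle *short* if it contains a hub and has length at most $T+4$. Partition the gates uniformly at random. A short cycle through $j$ hubs consists of $j$ disjoint hub-free paths, whose $2j$ distinct endpoints form $j$ pairs with each pair in a common block. There are $O(M^j)$ choices of paths and pairings, and each is realized with probability $O(M^{-j})$. So we can fix a partition with $O(1)$ short cycles.

For large $M$, at least half of the core vertices are then at distance more than $T+1$ from every short cycle. Call them *good*. Define a law $\pi_0$ by choosing a uniform good vertex $x_0$, then a uniform core neighbor of $x_0$, and completing that neighbor to a set $\mathcal S_0$ with fresh candidates. This law does not depend on $u$.

For admissible $u$, (2) gives $u(x)\alpha(x,y)\le1$, with equality on core edges. There are at most $(\ell+2)MN$ directed edges. At least $(\ell M/2)(3N/4)$ of them lead from a good vertex to the core. These edges therefore have $\mu$-mass at least $1/4$, so
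$$
\pi_{\rm mt}\ge\pi_0/4. \tag{6}
$$
It suffices to bound the risk for runs started from $\pi_0$.

*Step 3: what a run sees.* Let $\mathcal G_t$ be the graph formed by the edges $\{x_s,y\}$ with $y\in\mathcal S_s$ and $s\le t$. It is connected, has diameter at most $T+2$, and meets no short cycle.

Suppose $\mathcal G_t$ contains distinct gates $g,g'$ of a hub $x$. A shortest path between them in $\mathcal G_t$ must be $g,x,g'$. Any other path, together with the edges $\{g,x\}$ and $\{g',x\}$, would contain a short cycle. If $g'$ is first evaluated at time $t$, this forces $x_t=x$.

So at most one gate of $x$ is first evaluated from a vertex other than $x$, and each visit to $x$ reveals at most $m-1$ more. If $x$ is visited at most $k$ times, at most $D$ of its gates are evaluated.

The absence of short cycles also shows that a run leaving a hub through a gate can return to it only through that gate.

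*Step 4: returns are rare.* Fix an admissible $u$, a hub $x$ and an open gate $g$ of $x$. We claim that, after a move from $x$ to $g$, the probability of a move from $g$ to $x$ within $T$ steps is at most $\rho$.

If a candidate set at $g$ contains a core vertex, each copy of $x$ in it is selected with probability at most $\kappa$. On arrival from $x$, the set lacks a core vertex with probability $\iota N^{1-m}$. So an immediate return has probability at most $m\kappa+\iota N^{1-m}$. Each later arrival at $g$ from the core leads to $x$ with probability at most $m\kappa/N$.

We now count these later arrivals. The stationary probability $s_g$ of being at $g$ is $O(1/M)$, uniformly in $u$. Start the chain from $\pi_{\rm mt}$ conditioned on $x_0=g$. By Lemma 1 and the spectral theorem, the expected number of visits to $g$ up to time $T$ is at most
$$
(T+1)s_g+1/\gamma\le2/\gamma
$$
for large $M$. The first move goes to any specified core neighbor $y$ with probability at least $1/N$, because core neighbors maximize $\alpha(g,\cdot)$. The law of the future after a move from $g$ to $y$ does not depend on the earlier history. So after any such move, the expected number of visits to $g$ in the remaining time is at most $2N/\gamma$.

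The return probability is thus at most $m\kappa+\iota N^{1-m}+2m\kappa/\gamma\le\rho$, as claimed.

Call a record *regular* if no closed gate is visited and no hub is visited more than $k$ times. Until a closed gate is visited, the current state and at least one candidate have density in $[\varepsilon/2,1]$. By (5), a closed gate is visited with probability at most $1/12$. Otherwise, an irregular record requires $k$ successive returns to one hub. Take a union bound over the time of the first visit, and use Step 3, the strong Markov property and (4). This gives
$$
\mathbb P(\text{record is not regular})\le1/12+T\rho^k\le1/3. \tag{7}
$$

*Step 5: two priors.* Define priors $\mathbb Q_+$ and $\mathbb Q_-$ on admissible $u$, independently over hubs. Draw $z$ from $|\omega|$, open a uniformly chosen set of $zN$ gates, and give the hub the density
$$
\varepsilon\,(3\pm\operatorname{sign}\omega(z))/4 .
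$$

We claim that every regular record has the same probability under both priors. That probability is a product of two factors. The first collects the initial, proposal and selection probabilities, and it is determined by the record. The second is the prior probability of the revealed values of $u$, and it factorizes over hubs.

If the density of a hub is not revealed, its factor is the same under both priors, since its gates have the same law.

If the density is revealed, the chain has stood on one of the hub's gates, which is open by regularity. So $i\ge1$ gates are revealed as open and $j$ as closed, with $i+j\le D$ by Step 3. Given $z$, this pattern has probability
$$
P(z)=\frac{(Nz)_i\,(N-Nz)_j}{(N)_{i+j}},
$$
where $(\cdot)_i$ is the falling factorial. This is a polynomial of degree at most $D$ with $P(0)=0$. The hub's factor is $\sum_z\omega^+(z)P(z)$ under one prior and $\sum_z\omega^-(z)P(z)$ under the other. These are equal by Lemma 3, which proves the claim.

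By (7), the two laws of the record are within total variation distance $1/3$.

*Step 6: separation.* The mean density of a hub is $\varepsilon(3\pm\Delta)/4$. The mean density $\bar u\le1$ of a gate is the same under both priors. By the law of large numbers, as $M\to\infty$,
$$
\pi(f)\longrightarrow\frac{y_\pm}{\ell+\bar u+y_\pm}\quad\text{in probability},\qquad y_\pm=\frac{\varepsilon(3\pm\Delta)}{4N}.
$$
The two limits differ by some $s\ge c\varepsilon\Delta/N$. For large $M$, under each prior, $\pi(f)$ is within $s/4$ of its limit with probability at least $11/12$.

Given an estimator, guess the prior whose limit is nearer to it. By Step 5, this guess is wrong with probability at least $1/3$ under one of the priors. Under that prior, the error is at least $s/4$ with probability at least $1/4$. With (6), we obtain
$$
R_T(m,h)\ge c\,\varepsilon e^{-LD}/N .
$$
Finally, $\varepsilon\ge cm^{-2}T^{-1/(\theta k)}$ and $N\le Cm^2(\log T)\,T^{\iota/(k(m-1))}$. Substituting the value of $k$ gives the stated bound. ∎

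### Proof of Proposition 2

We have $(x,y)=(x_t,x_{t-1})\sim\mu$, and $k$ is a function of this pair. On the alternating event in Step 2 of Algorithm 1, $\Lambda$ cancels the $2k-2$ selection probabilities. Hence, for $|\phi|\le1$,
$$
A\,\mathbb E[W_t\phi(x_t)]=\sum_{x,y}\pi(x)q(x,y)a(x,y)\,\phi(x)\,\mathbb E_{x,y}\big[\hat p\,\mathbb 1_{\rm cap}\big]. \tag{8}
$$
Under $\mathbb E_{x,y}$, the fresh candidates of the $k$ sets at $x$ and the $k-1$ sets at $y$ are drawn independently across sets. The variable $\hat p$ is the sum in Step 5 of the algorithm, and $\mathbb 1_{\rm cap}$ indicates that all fresh candidates have $\alpha\le B$. We have $\mathbb E_{x,y}\hat p=p_D(a(x))$ and $|\hat p|\le\Gamma^{mK}$.

*Bias.* If the last expectation in (8) is replaced by $1/a(x)$, the right side becomes $\pi(\phi)$. We bound the effects of the polynomial and of the cap in turn.

For the polynomial, note that
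$$
\sum_{x,y}\pi(x)q(x,y)a(x,y)e^{b}=\sum_{x,y}q(x,y)\max\{\pi(x),\pi(y)\}\le2 .
$$
Since $k\ge\min\{K,(1-\zeta)(\log T)/b\}$, the arithmetic–geometric mean inequality gives
$$
b+LD\ge E_T:=\min\Big\{L(m-1)K,\ 2\sqrt{(1-\zeta)L(m-1)\log T}\Big\}.
$$
By (3), the polynomial contributes at most $4\delta^{-1}e^{-E_T}$.

For the cap, (2) shows that $\alpha(x,y')>B$ implies $\pi(x)<\pi(y')/B$. So
$$
\sum_{x,y'}\pi(x)q(x,y')\mathbb 1\{\alpha(x,y')>B\}\le1/B .
$$
Both marginals of the measure $\pi(x)q(x,y)a(x,y)$ are at most $\pi$. A union bound over at most $2K$ candidate sets now gives
$$
\big|A\,\mathbb E[W_t\phi(x_t)]-\pi(\phi)\big|\le\frac4\delta e^{-E_T}+\frac{2Km\,\Gamma^{mK}}B. \tag{9}
$$
The last term can be omitted if $B\ge\sup h$.

*Variance.* One of $\alpha(x,y),\alpha(y,x)$ is at least $1$, and the other is at least $e^{-b}$. Under the cap, each round trip therefore contributes at most $m^2B^2e^b$ to $\Lambda$. As $(k-1)b\le(1-\zeta)\log T$,
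$$
|W_t|\le\Gamma^{mK}(mB)^{2K}T^{1-\zeta}.
$$
The cancellation used in (8) also gives $\mathbb E|W_t|\le\Gamma^{mK}$. Apply Lemmas 1 and A.1 with $\mathbb EW_t^2\le\sup|W_t|\cdot\mathbb E|W_t|$. The variances of $\bar W$ and $\bar G$ are then at most
$$
CK\,\Gamma^{2mK}(mB)^{2K}T^{-\zeta}. \tag{10}
$$

In case (i), (10) is $T^{-1/4+o(1)}$. Both terms of (9) are at most $\exp(-c\sqrt{\log T})$ for large $T$, provided $mc_1\log\Gamma<1/(8c_1)$.

In case (ii), (10) is $\exp\{-(1-o(1))(\log T)^{3/4}\}$, the cap term is absent, and $E_T=(2-o(1))\sqrt{L(m-1)\log T}$.

Lemma A.2 completes the proof in both cases. ∎

### Proof of Theorem 2

(i) Take a $16$-regular graph $H$ from (F2), with $M$ even. Replace each vertex by $m$ copies, and each edge by a complete bipartite graph. The simple random walk on the new graph has gap at least $1/2$.

Let $u=s_v\in\{\delta,1\}$ on the copies of $v$. Then $a(x)\ge\delta$, and comparison with the simple random walk gives $\mathrm{Gap}(\mathsf P_{\rm mh})\ge\delta/2$. Also $u(x)\alpha(x,y)\in[\delta,1]$. So $\pi_{\rm mt}$ dominates $\delta$ times the stationary law for $u\equiv1$, and at the cost of a factor $\delta$ in the mean squared error we may start from that law.

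Let $f$ indicate the copies of a fixed half of $H$. Set $s_v=1$ on the other half. On the chosen half, let the $s_v$ be independent with $\mathbb P(s_v=1)=1/2\pm c_2T^{-1/2}$.

A run reveals at most $17(T+1)$ of the $s_v$. By the chain rule, the Kullback–Leibler divergence between the two laws of the record is at most $Cc_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/3$. As $M\to\infty$, the two limits of $\pi(f)$ differ by at least $cT^{-1/2}$. The testing argument in Step 6 of the proof of Proposition 1 finishes the proof.

(ii) We have $(m-1)/\theta+\iota\le2m$. For $Lm\le(\log T)/200$, Proposition 1 therefore gives
$$
R_T(m,h)\ge c(\log T)^{-5}\,T^{-1/200-1/5},
$$
which exceeds $T^{-1/4}$ for large $T$.

(iii) Since $\pi_{\rm mt}=\nu/(Aw)$, the variables $A\bar G$ and $A\bar W-1$ have mean zero. If $h(0)>0$, then $w\le1/h(0)$, and so $\pi_{\rm mt}(w^2)\le1/(Ah(0))$. By Lemma A.1, each of the two variables has variance at most $6/(\gamma h(0)T)$. Lemma A.2 gives the second claim.

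For the first claim, let $E=\{w>2/\delta\}$. On $E$, the average of $a(x,\cdot)$ over $\mathcal S$ is below $\delta/2$. So $\nu(E)\le e^{-m\delta/8}\le1/T$ by (F3), and $E$ is empty if all neighbors are used.

Split $w=w\mathbb 1_{E^c}+w\mathbb 1_E$ in Lemma A.2. This gives $|e|\le\min\{1,X+Y\}$. Here $X$ is $|A\bar G|+|A\bar W-1|$ computed with $w\mathbb 1_{E^c}$, and $Y$ is $2A$ times the average of $w\mathbb 1_E$. The truncated weights are at most $2/\delta$, and truncation changes each mean by at most $\nu(E)$. Thus $\mathbb EX^2\le C/T$ by Lemma A.1, while $\mathbb EY=2\nu(E)\le2/T$. Since $e^2\le2X^2+2Y$, the claim follows. ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 2(iii), and the lower bound for $h(0)>0$ follows from Theorem 2(i).

Suppose $h(0)=0$, and let $T=\lfloor n/m\rfloor$. If $m\ge(\log n)/(400L)$, Theorem 2(i) gives $R_T^2\ge cm/n\ge c(\log n)/n$. Otherwise $T\ge\sqrt n$ for large $n$, so $m\le(\log T)/(200L)$. Theorem 2(ii) then gives $R_T^2\ge n^{-1/2}$. ∎

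### Proof of Proposition 3

The function $a(x)$ is positive and continuous. For $|x|\ge1$, it is at least the probability that an increment lies in $(0,2)$. Together with (F4), this gives Assumption 1 for some $\delta,\lambda$. So Lemma 1 applies, and the claim about M–H follows from Lemma A.1.

*The tail of $w$ under $\nu$.* Let $Y=\min_iy_i^4-x^4$, where the $y_i$ are the candidates. Then $e^{Y/2}\le w\le me^{Y/2}$. With $\xi$ standard normal and $s=(v+x^4)^{1/4}$,
$$
G_x(v):=\nu(Y>v\mid x)=\mathbb P(|x+\sigma\xi|>s)^m .
$$
The normal hazard rate at $r\ge0$ is at most $1+r$. Since $s\ge|x|$ and $\mathrm ds/\mathrm dv=1/(4s^3)$, we get $|\partial_v\log G_x(v)|=O(v^{-1/2})$, uniformly in $x$. Hence, uniformly in $x$,
$$
\nu(w>t\mid x)=(1+o(1))\,G_x(2\log t),
$$
and $F(t):=\nu(w>t)$ is slowly varying.

For any $\epsilon>0$, the set $\{|x|>\epsilon v^{1/4}\}$ has $\pi$-mass exponentially small in $v$. Gaussian tail bounds on its complement give $\log\nu(Y>v)\sim-m\sqrt v/(2\sigma^2)$. Therefore
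$$
\log F(t)\sim-\frac{m\sqrt{\log t}}{\sqrt2\,\sigma^2}. \tag{11}
$$
The same tail bounds give $\sup_{|x|\le1}G_x(v)=o(\inf_{2\le x\le3}G_x(v))$. So $\nu(f=1\mid w>t)\to0$, and
$$
\nu\big((f-\pi(f))\mathbb 1_{\{w\le t\}}\big)=(\pi(f)+o(1))F(t). \tag{12}
$$

*The error.* The function $F$ is positive, continuous and decreasing, so we can define $t=t_T$ by $t=TF(t)$. By (11), $\log t\sim\log T$. Slow variation and Karamata's theorem give
$$
\nu\big(w^{-1}\mathbb 1_{\{w>t\}}\big)=o(F(t)/t),\qquad\nu\big(w\mathbb 1_{\{w\le t\}}\big)=o(tF(t)).
$$
By the first estimate, the probability that any of the $T$ weights exceeds $t$ tends to zero. By the second estimate and Lemma A.1, the average of $w(f-\pi(f))\mathbb 1_{\{w\le t\}}$ has variance $o(tF(t)/T)=o(F(t)^2)$. Its mean is $A^{-1}$ times (12). Finally, $\bar W\to1/A$ by the ergodic theorem. Thus
$$
\frac{\hat f_T-\pi(f)}{F(t_T)}\longrightarrow\pi(f)\quad\text{in probability},
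$$
and (11) gives the result. ∎
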